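\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathsf{W}_1}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\NNb}{\mathsf{NN}_{\mathrm{b}}}
\newcommand{\smin}{\sigma_{\min}}
\allowdisplaybreaks

\title{On the smallest networks for minimax optimal Flow Matching:\\ the Lipschitz constant as depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.8\textwidth}
Kunkel and Trabs proved that Flow Matching with exponentially large, Lipschitz constrained ReLU networks is minimax optimal in Wasserstein distance for densities of smoothness $\alpha\le1$. They asked whether smaller networks lose the optimal rate. We give upper and lower bounds that match up to logarithmic factors. The best flow with $S$ weights, depth $L$ and Lipschitz constant $\Gamma$ has worst-case approximation error $(S(L+\Gamma))^{-(1+\alpha)/d}$, so the Lipschitz constant is worth exactly as much as depth. Flow Matching, solved to quasi-polynomial accuracy, guarantees $(SL)^{-(1+\alpha)/d}$ and no more. It is therefore minimax optimal with $n^{d/(4\alpha+2d)}$ weights and not with fewer. In dimensions two and three, the same Lipschitz constraint admits minimax optimal flows with polylogarithmically many weights.
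\end{minipage}
\end{center}

\noindent\textbf{Keywords:} Flow Matching, continuous normalizing flows, network size, lower bounds, metric entropy, Wasserstein distance\\
\textbf{MSC 2020:} 62G07, 41A46, 68T07

\section{Introduction}

A continuous normalizing flow \citep{chen} turns a latent variable $Z\sim\mathcal N(0,I_d)$ into a sample $\psi^v_1(Z)$ by solving
\[
\frac{d}{dt}\psi^v_t(x)=v_t(\psi^v_t(x)),\qquad \psi^v_0(x)=x,
\]
where the vector field $v$ is a neural network. We write $\PP^v$ for the law of the sample. It should be close to an unknown distribution $\PP^*$, from which $n$ observations are available. Flow Matching \citep{lipman} fits $v$ by least squares and never solves the ODE during training.

\citet{kt} observed that the unconstrained least squares solution generates a kernel density estimator (KDE). For densities of Besov smoothness $\alpha\in(0,1]$ in dimension $d\ge2$, they deduced that Flow Matching attains, up to logarithms, the minimax Wasserstein rate
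\[
N_n^{-\gamma},\qquad\text{where}\quad N_n:=n^{\frac{d}{2\alpha+d}},\qquad \gamma:=\frac{1+\alpha}{d}.
\]
Their network class is specified by three numbers: the depth $L$, the number $S$ of nonzero weights, and a bound $\Gamma$ on the Lipschitz constant in space. They take $\Gamma$ of order $N_n^{3/d}$ and pay for the Gr\"onwall factor $e^\Gamma$ with a size $S$ that is exponential in a power of $n$. They leave open whether a smaller network must have a worse rate.

In this work we determine the rate as a function of all three numbers. We suppress logarithmic factors for the rest of the introduction. If $L$ and $\Gamma$ are at least polylogarithmic, the smallest risk of any estimator with values in the class is
\begin{equation}\label{eq:intro1}
\min\{N_n,\ S(L+\Gamma)\}^{-\gamma}.
\end{equation}
The exponential sensitivity of the ODE is thus a resource. A flow with Lipschitz constant $\Gamma$ can read $\Gamma$ further binary digits of each weight, as $\Gamma$ further layers could. The lower bound shows that the two resources add and do not multiply.

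The Flow Matching objective sees only one of them. Let $\Gamma\ge N_n^{1/d}$ be polynomial in $n$, and let the objective be minimized up to a tolerance between $e^{-L}$ and $e^{-\log^3n}$. Then the worst-case risk is
\begin{equation}\label{eq:intro2}
\min\{N_n,\ SL\}^{-\gamma}.
\end{equation}
Since $L\le S$, the critical size for Flow Matching is $N_n^{1/2}$, which is smaller than $\sqrt n$. With the Lipschitz bound of \citet{kt} and $d\ge6$, no training method can manage with fewer weights. For $d\le5$ other methods can, and for $d\le3$ polylogarithmically many weights suffice.

The upper bound in \eqref{eq:intro1} comes from an explicit flow that runs a finite automaton over the digits of its own weights. It needs no auxiliary coordinates, even in the plane. The lower bound requires covering numbers at the scale $e^{-\Gamma}$ for networks with unbounded weights. The usual route through the pseudo-dimension gives entropy $SL\Gamma$ at this scale. We prove a bound on the growth function that gives $S(L+\Gamma)$.

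\paragraph{Related work}
Polynomial network sizes for Flow Matching are known under stronger assumptions or at slower rates. \citet{kunkel} obtains rates under covariance conditions on the target. \citet{gaojiao} reach the minimax Wasserstein 2 rate with about $n^{d/(2s+d)}$ parameters, for $d\ge3$ and H\"older densities of order $s\ge1$ that are bounded away from zero. They also show that the Lipschitz constant must grow at least like $\log\log n$. \citet{cbb} obtain the rate of the empirical measure with a stochastic sampler. Upper bounds for the approximation of distributions by neural ODEs are given by \citet{alvarez} and \citet{marzouk}. We are not aware of matching lower bounds on the size for these models, or of a law like \eqref{eq:intro1}.

Reading many digits from one weight is the bit extraction technique of \citet{bmm}. It explains the product $SL$ in the VC dimension \citep{bhlm}, in function approximation \citep{yarotsky} and for feedforward generators \citep{ylw}. Histograms were generated by networks in \citet{peb}. \citet{zlz} showed that iterating one network of fixed size yields approximation rates in the number of iterations. Their maps need not be invertible, and no Lipschitz budget is imposed. Dynamical systems that compute by shifting digits go back to \citet{moore}, and real weights as a memory to \citet{ss}. Our construction combines these ideas.

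For bounded weights, covering numbers in which depth and precision enter additively are known \citep{ou}. Our count for unbounded weights builds on \citet{warren}, \citet{gj} and the layerwise argument of \citet{bmm}. \citet{hhl} used an interpolation inequality to avoid a Gr\"onwall factor for twice differentiable scores. We use an elementary inequality of this kind for Lipschitz fields.

\paragraph{Outline}
Section~\ref{sec:setting} recalls empirical Flow Matching and defines the network classes. Section~\ref{sec:best} treats the best flow in a class, and Section~\ref{sec:fm} the flow selected by Flow Matching. The proofs are collected in Section~\ref{sec:proofs}.

\subsection{Some notations}

Fix $d\ge2$, $\alpha\in(0,1]$ and $\Lambda>0$, so that $\gamma\le1$. Let $\mathcal X=[-1,1]^d$. We denote by $\mathcal P$ the set of distributions on $\mathcal X$ whose density lies in the Besov ball $B^\alpha_{1,\infty}(\Lambda,\mathcal X)$, that is,
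\[
\int_{\mathcal X\cap(\mathcal X-h)}|p(x+h)-p(x)|\,\mathrm dx\le\Lambda|h|^\alpha\qquad\text{for all }h\in\R^d.
\]
The Wasserstein 1 distance is $\W$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We write $[y]_R$ for the coordinatewise truncation of $y$ to $[-R,R]$. Constants $C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $d,\alpha,\Lambda$ unless stated otherwise. The symbol $\widetilde\Theta$ denotes upper and lower bounds up to powers of $\log n$.

\section{Empirical Flow Matching}\label{sec:setting}

Let $X_1^*,\dots,X_n^*$ be i.i.d.\ from $\PP^*\in\mathcal P$. Fix $\smin\in(0,1)$ and put $\sigma_t=1-(1-\smin)t$. Given the sample, draw $t$ uniformly from $[0,1]$, $X$ uniformly from the observations and $Z\sim\mathcal N(0,I_d)$, all independently. The empirical Flow Matching objective is
\[
\tilde\Psi(v)=\E|v_t(Y)-V|^2,\qquad Y=tX+\sigma_tZ,\qquad V=X-(1-\smin)Z.
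\]
Its unconstrained minimizer is $v^n_t(x)=\E[V\mid t,Y=x]$, and
\begin{equation}\label{eq:excess}
\tilde\Psi(v)-\tilde\Psi(v^n)=\mathcal E(v):=\int_0^1\!\!\int|v_t-v_t^n|^2\,p_t^n\,\mathrm dx\,\mathrm dt,
\end{equation}
where $p^n_t$ is the density of $Y$ given $t$. The flow $\psi^n$ of $v^n$ satisfies $\psi_t^n(Z)\sim p_t^n$. In particular $\PP^{v^n}$ is the Gaussian KDE with bandwidth $\smin$ \citep[Section~2]{kt}.

We use two known statistical bounds. By \citet[Theorem~3.4]{kt},\footnote{That theorem assumes the Besov condition on all of $\R^d$. It holds for the zero extension of $p$ with a larger radius. Indeed, a boundary slab of width $h\le1$ has mass at most $h+\Lambda h^\alpha$, because its mass exceeds that of each of its $\lfloor2/h\rfloor$ disjoint translates in $\mathcal X$ by at most $\Lambda h^\alpha$.}
\begin{equation}\label{eq:kde}
\sup_{\PP^*\in\mathcal P}\E\big[\W(\PP^*,\PP^{v^n})\big]\lesssim\smin^{1+\alpha}+\smin^{1-d/2}\,\frac{\log n}{\sqrt n}.
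\end{equation}
The right-hand side is $O(\smin^{1+\alpha}\log n)$ when $\smin^{-d}\le N_n$. By \citet[Theorem~3]{nwb}, every estimator $\hat\PP$ satisfies
\begin{equation}\label{eq:minimax}
\sup_{\PP^*\in\mathcal P}\E\big[\W(\PP^*,\hat\PP)\big]\gtrsim N_n^{-\gamma}.
\end{equation}

A \emph{network} is a feedforward ReLU network. Its \emph{depth} is the number of hidden layers, and its \emph{size} is the number of nonzero weights and shifts. As in \citet{kt}, the weights are arbitrary real numbers, and $\NN(L,S,\Gamma)$ is the set of networks $v\colon[0,1]\times\R^d\to\R^d$ of depth at most $L$ and size at most $S$ such that every $v_t$ is $\Gamma$-Lipschitz. We always assume $S\ge2$, $\Gamma\ge1$ and $1\le L\le S$. The last condition is no restriction, since a nonconstant network has a nonzero weight in every layer.

To control the tails of the generated law, we mostly work with
\[
\NNb(L,S,\Gamma):=\{v\in\NN(L,S,\Gamma):\|v\|_\infty\le\Gamma\}.
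\]
The comparison network of \citet{kt} is also cut off below this level. We indicate which statements extend to the full class. These classes need not be closed, so minimizers need not exist. We call $\hat v\in\mathcal N$ an \emph{$\eta$-minimizer over $\mathcal N$} if $\tilde\Psi(\hat v)\le\inf_{\mathcal N}\tilde\Psi+\eta$.

\section{Rate of convergence}\label{sec:rate}

\subsection{The best flow in a network class}\label{sec:best}

Our first result does not depend on the training method or on the number of observations.

\begin{theorem}\label{thm:lower}
For all $L,S,\Gamma$ there is $\PP^*\in\mathcal P$ such that
\[
\W(\PP^*,\PP^v)\gtrsim\big(S(L\log S+\Gamma)\big)^{-\gamma}
\]
for every $v\in\NN(L,S,\Gamma)$ with $\int_0^1|v_t(0)|^2\,\mathrm dt\le e^{4d\Gamma}$. This condition holds for all $v\in\NNb(L,S,\Gamma)$. It also holds for every $1$-minimizer over $\NN(L,S,\Gamma)$, for every sample in $\mathcal X$ and every $\smin$.
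\end{theorem}

The main step of the proof shows that networks of depth $L$ and size $S$ produce at most $m^{2S}S^{O(SL)}$ threshold patterns on $m$ points. The depth does not appear in the exponent of $m$. This matters because we take $m$ exponentially large in $\Gamma$.

The term $S\Gamma$ enters through Gr\"onwall's lemma. The next theorem shows that it cannot be removed.

\begin{theorem}\label{thm:upper}
There are constants $c,N_0$ with the following property. If $N\ge N_0$,
\[
\min\{L,\Gamma\}\ge\log^cN\qquad\text{and}\qquad S(L+\Gamma)\ge N\log^cN,
\]
then for every $\PP^*\in\mathcal P$ there is $v\in\NNb(L,S,\Gamma)$ with $\W(\PP^*,\PP^v)\lesssim N^{-\gamma}$.
\end{theorem}

In the proof, $\PP^*$ is replaced by a histogram with $N$ cells, which is described by $N$ words of $O(\log N)$ bits. For $\Gamma\ge L$ we store about $\Gamma$ words in each of about $S$ weights. The flow loads a randomly selected weight into its second coordinate. It then repeatedly stretches that coordinate to expose the next word, and uses the first coordinate to erase the word just read. Each pass adds only $O(\log N)$ to the Lipschitz constant.

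Let $\mathcal R_n(L,S,\Gamma)$ be the infimum of $\sup_{\PP^*\in\mathcal P}\E[\W(\PP^*,\PP^{\hat v})]$ over all estimators $\hat v$ with values in $\NNb(L,S,\Gamma)$.

\begin{corollary}\label{cor:best}
There is a constant $c$ such that, for $n$ large and $\min\{L,\Gamma\}\ge\log^cn$,
\[
\mathcal R_n(L,S,\Gamma)=\widetilde\Theta\big(\min\{N_n,\,S(L+\Gamma)\}^{-\gamma}\big).
\]
\end{corollary}

\subsection{The flow selected by Flow Matching}\label{sec:fm}

Set $\eta_n:=e^{-\log^3n}$. The following result is deterministic. It says that Flow Matching reproduces the KDE once $SL$ exceeds the number of cells of side $\smin$.

\begin{theorem}\label{thm:fmupper}
There is a constant $c$ such that the following holds for every $A\ge1$ and $n\ge n_0(d,A)$. Let $\smin\in[1/n,1/2]$ and
\[
L\ge\log^cn,\qquad SL\ge\smin^{-d}\log^cn,\qquad \smin^{-1}\log^5n\le\Gamma\le n^A.
\]
Then, for every sample in $\mathcal X$, every $\eta_n$-minimizer $\hat v$ over $\NNb(L,S,\Gamma)$ satisfies
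\[
\W(\PP^*,\PP^{\hat v})\le\W(\PP^*,\PP^{v^n})+\frac2n.
\]
The same holds over $\NN(L,S,\Gamma)$ if the generated samples are projected onto $\mathcal X$.
\end{theorem}

The proof avoids the factor $e^\Gamma$. The rescaled density $\sigma_t^dp_t^n$ decreases along the trajectories of $v^n$. Most trajectories therefore stay in a region where the Lipschitz constant of $v^n$ has time integral $O(\log^2n)$, and the constant $\Gamma$ enters only polynomially.

Conversely, the objective cannot distinguish the digits that Theorem~\ref{thm:upper} exploits.

\begin{theorem}\label{thm:fmlower}
For all $L,S,\Gamma$ and $\eta\in(0,1]$ there are $\PP^*\in\mathcal P$ and a finite set $\mathcal N_0\subset\NNb(L,S,\Gamma)$ with two properties. For every sample in $\mathcal X$ and every $\smin$, the set $\mathcal N_0$ contains an $\eta$-minimizer over $\NNb(L,S,\Gamma)$. Moreover,
\[
\min_{v\in\mathcal N_0}\W(\PP^*,\PP^v)\gtrsim\big(S(L\log S+\log(\Gamma/\eta))\big)^{-\gamma}.
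\]
\end{theorem}

Define the risk guaranteed by Flow Matching as
\[
\mathcal R^{\mathrm{FM}}_n(L,S,\Gamma,\eta):=\inf_{\smin}\ \sup_{\hat v}\ \sup_{\PP^*\in\mathcal P}\E\big[\W(\PP^*,\PP^{\hat v})\big],
\]
where $\hat v$ ranges over the estimators that return an $\eta$-minimizer over $\NNb(L,S,\Gamma)$.

\begin{corollary}\label{cor:fm}
There is a constant $c$ such that the following holds for fixed $A\ge1$ and $n$ large. If $L\ge\log^cn$, $N_n^{1/d}\log^5n\le\Gamma\le n^A$ and $e^{-L}\le\eta\le\eta_n$, then
\[
\mathcal R^{\mathrm{FM}}_n(L,S,\Gamma,\eta)=\widetilde\Theta\big(\min\{N_n,\,SL\}^{-\gamma}\big).
\]
\end{corollary}

Table~\ref{tab} specializes both corollaries to the Lipschitz bound of \citet{kt}.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\hline
Training & Depth & $d=2,3$ & $d=4,5$ & $d\ge6$\\
\hline
Flow Matching & polylogarithmic & $N_n$ & $N_n$ & $N_n$\\
Flow Matching & unrestricted & $N_n^{1/2}$ & $N_n^{1/2}$ & $N_n^{1/2}$\\
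arbitrary & polylogarithmic & $1$ & $N_n^{1-3/d}$ & $N_n^{1-3/d}$\\
arbitrary & unrestricted & $1$ & $N_n^{1-3/d}$ & $N_n^{1/2}$\\
\hline
\end{tabular}
\caption{The size that is necessary and sufficient for the minimax rate when $\Gamma=N_n^{3/d}$. Sizes and rates are up to logarithmic factors. Flow Matching is solved to tolerance $\eta_n$.}
\label{tab}
\end{table}

\begin{remark}$ $
\begin{enumerate}
\item Theorems~\ref{thm:lower} and~\ref{thm:fmupper} cover exact minimizers whenever these exist. For exact minimizers the threshold $N_n^{1/2}$ is therefore sharp if $d\ge6$ and $\Gamma=N_n^{3/d}$. It is sharp in every dimension if $\Gamma=N_n^{1/d}\log^5n$. When $\Gamma$ is much larger than $L$, our lower bound in terms of $SL$ needs a positive tolerance and concerns the least favorable $\eta$-minimizer. We do not know whether it holds for exact minimizers.
\item Sizes far below $N_n$ require weights of high precision. If the weights come from a fixed set of $2^\beta$ numbers, there are only $\exp(O(S(\beta+\log S)))$ networks. By Lemma~\ref{lem:packing}, an error $N^{-\gamma}$ then requires $S(\beta+\log S)\gtrsim N$.
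\item As in \citet{kt}, the expectation in the objective and the ODE are evaluated exactly. We make no claim about the cost of finding the networks, and we have not optimized the logarithmic factors.
\end{enumerate}
\end{remark}

\section{Proofs}\label{sec:proofs}

We use the standard calculus of networks. Sums, compositions, maxima and minima of networks are networks, whose size and depth are bounded by a constant times the sums of the sizes and depths. Carrying a real number through one layer costs $O(1)$ weights. The lemmata are proved in Section~\ref{sec:aux}.

\subsection{Proofs of Section~\ref{sec:best}}

For vector fields $u,v$ with coordinates $u^j,v^j$, set
\[
\varrho_R(u,v):=\sum_{j=1}^d\int_0^1\!\!\int_{[-R,R]^d}\big|[u^j_t(x)]_R-[v^j_t(x)]_R\big|\,\mathrm dx\,\mathrm dt.
\]

\begin{lemma}\label{lem:entropy}
Let $R\ge2$ and $\varepsilon\in(0,1]$. Every set of networks $[0,1]\times\R^d\to\R^d$ of depth at most $L$ and size at most $S$ contains an $\varepsilon$-net for $\varrho_R$ whose cardinality $M$ satisfies
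\[
\log M\lesssim S\big(L\log S+\log(R/\varepsilon)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:packing}
For any $M$ probability measures on $\R^d$ there is $\PP^*\in\mathcal P$ whose $\W$ distance from each of them is $\gtrsim(1+\log M)^{-\gamma}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal F$ be the set of $v\in\NN(L,S,\Gamma)$ with $\int_0^1|v_t(0)|^2\,\mathrm dt\le e^{4d\Gamma}$. It clearly contains $\NNb(L,S,\Gamma)$. We have $\E|Y|^2\le2d$ and $\tilde\Psi(0)=\E|V|^2\le2d$. Since $|v_t(0)|\le|v_t(Y)-V|+|V|+\Gamma|Y|$, every $1$-minimizer satisfies
\[
\Big(\int_0^1|v_t(0)|^2\,\mathrm dt\Big)^{1/2}\le\sqrt{2d+1}+\sqrt{2d}+\Gamma\sqrt{2d}\le e^{2d\Gamma},
\]
and so belongs to $\mathcal F$.

Take $u,v\in\mathcal F$. Let $t$ be uniform on $[0,1]$ and put $Y'=\psi_t^v(Z)$. Gr\"onwall's lemma gives
\[
|Y'|\le e^\Gamma\big(|Z|+e^{2d\Gamma}\big),\qquad \W(\PP^u,\PP^v)\le e^\Gamma\,\E|u_t(Y')-v_t(Y')|.
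\]
Hence $\Xi:=|Y'|+|u_t(Y')|+|v_t(Y')|$ satisfies $\E\Xi^2\le e^{C\Gamma}$. The inverse of $\psi_t^v$ is $e^\Gamma$-Lipschitz, so the density of $Y'$ given $t$ is at most $e^{d\Gamma}$. Splitting the expectation according to whether $\Xi\le R$, we find
\[
\W(\PP^u,\PP^v)\le e^\Gamma\big(e^{d\Gamma}\varrho_R(u,v)+\E\Xi^2/R\big)\le e^{C'\Gamma}\big(\varrho_R(u,v)+1/R\big).
\]
For $\delta\in(0,1)$, apply Lemma~\ref{lem:entropy} with $R=1/\varepsilon=2e^{C'\Gamma}/\delta$. We obtain a $\delta$-net of $\{\PP^v:v\in\mathcal F\}$ with
\[
\log M\lesssim S\big(L\log S+\Gamma+\log(1/\delta)\big).
\]
Put $H=S(L\log S+\Gamma)$ and $\delta=\kappa/H$ with $\kappa\in(0,1)$. Then $1+\log M\lesssim H\log(e/\kappa)$. By Lemma~\ref{lem:packing}, some $\PP^*\in\mathcal P$ has distance at least
\[
C^{-1}\big(H\log(e/\kappa)\big)^{-\gamma}-\kappa/H
\]
from all $\PP^v$ with $v\in\mathcal F$. Since $\gamma\le1$, this is $\gtrsim H^{-\gamma}$ for a small constant $\kappa$.
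\end{proof}

Both upper bounds use a device that turns a computation into a Lipschitz network. A \emph{circuit with a table of $M$ bits} is a Boolean circuit with AND gates, NOT gates and table gates. A table gate receives an address in binary and returns the corresponding bit of a fixed string of length $M$. By the usual unrolling, an algorithm that runs for $\tau$ steps and reads the table yields such a circuit with $\tau^{O(1)}$ gates.

\begin{lemma}\label{lem:circuit}
Let $D\le d+1$, $\tau\ge b\ge3$ and $\mathcal G=\{0,\dots,2^b-1\}^D$. Let $F\colon\mathcal G\to\mathbb Z$ be $\mu$-Lipschitz for $|\cdot|_\infty$. Suppose that $F$ is computed in binary by a circuit with at most $\tau$ gates and a table of $M$ bits. If
\[
C\tau^2\le L\le S\qquad\text{and}\qquad SL\ge C\tau^4M,
\]
there is a network $\tilde F\colon\R^D\to[\min F,\max F]$ of depth at most $L$ and size at most $S$ such that:
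\begin{enumerate}
\item[(I)] $\tilde F$ is $5\mu$-Lipschitz for $|\cdot|_\infty$.
\item[(II)] For $x\in[0,2^b-1]^D$, the value $\tilde F(x)$ lies between the smallest and the largest $F(j)$ with $j\in\mathcal G$ and $|x-j|_\infty<3/4$.
\item[(III)] $\tilde F(x)=F(j)$ whenever $j\in\mathcal G$ and $|x-j|_\infty\le1/4$.
\end{enumerate}
\end{lemma}

We also use the following folding construction. With $m=(2^b-1)/2$, the distance from $x$ to $\{0,\dots,2^b-1\}$ equals the distance from $m-|x-m|$ to $\{0,\dots,2^{b-1}-1\}$. By iteration, the distance to an arithmetic progression of length $2^b$ is a network of size $O(1+b)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
After enlarging $N$ by a bounded factor, we may assume $N=K^d=2^b$ with $K$ a power of two. If $\Gamma\ge L$, let $T$ be the largest power of two not exceeding $\min\{N,\Gamma/b^3\}$. If $\Gamma<L$, let $T=0$.

\smallskip\noindent\underline{Step 1: A discrete sampler.}
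Divide $\mathcal X$ into $N$ congruent cubes. Let $\bar\PP$ be the histogram whose density $\bar p$ is obtained by averaging the density $p^*$ of $\PP^*$ over each cube. Then
\[
\|p^*-\bar p\|_1\le(K/2)^d\int_{|h|_\infty\le2/K}\Lambda|h|^\alpha\,\mathrm dh\lesssim K^{-\alpha}.
\]
The excess mass can be transported within each cube, so $\W(\PP^*,\bar\PP)\lesssim K^{-1-\alpha}=N^{-\gamma}$. It remains to generate $\bar\PP$ with error $O(1/N)$.

Number the cubes $0,\dots,N-1$. The alias method \citep{walker} provides $\theta_i\in[0,1]$ and indices $A_i$ with the following property. If $I$ is uniform and we select cube $I$ with probability $\theta_I$ and cube $A_I$ otherwise, then every cube is selected with its probability under $\bar\PP$. Define the \emph{words}
\[
a_i:=N\lfloor N\theta_i\rfloor+A_i<2N^2.
\]
A \emph{seed} is a tuple $\omega=(I,I',U_1,\dots,U_d)\in\{0,\dots,N-1\}^{d+2}$. We identify it with an integer below $\Omega:=N^{d+2}$. Given a seed, select cube $I$ if $I'<\lfloor N\theta_I\rfloor$ and cube $A_I$ otherwise. Divide the selected cube into $N^d$ subcubes and return the lower corner of the one with index $(U_1,\dots,U_d)$.

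With $J:=KN$, the returned point has coordinates $-1+2G_j/J$, where $G_j\in\{0,\dots,J-1\}$. For a uniform seed, its law is within $O(1/N)$ of $\bar\PP$ in $\W$. The integer $y:=\sum_{j=1}^dG_jJ^{d-j}$ can be computed from $(\omega,a_I)$ in $b^{O(1)}$ steps.

\smallskip\noindent\underline{Step 2: The seed.}
Call an integer function \emph{simple} if its arguments and values have $O(b)$ bits and it is computed by a circuit with $b^{O(1)}$ gates and no table. By Lemma~\ref{lem:circuit}, it extends to a network of size $b^{O(1)}$ with Lipschitz constant $2^{O(b)}$. The network returns the exact value whenever its input is within $1/4$ of the integer argument.

Put $\zeta=N\Omega(Z_1+N)$ and $\omega=\lfloor\zeta\rfloor\bmod\Omega$. Adding $k/(N\Omega)$ to $Z_1$, with $k$ independent and uniform on $\{0,\dots,\Omega-1\}$, would make $\omega$ exactly uniform. This shift changes the law of $Z_1$ by at most $1/N$ in total variation. Hence $\omega$ is within $1/N$ of uniform in total variation. The \emph{good event}
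\[
|Z|_\infty\le b,\qquad\operatorname{dist}(\zeta,\mathbb Z)\ge N^{-3}
\]
has probability $1-O(N^{-3})$. On it, Lemma~\ref{lem:circuit}(II) shows that the network of the simple function $j\mapsto\lfloor j/N^3\rfloor\bmod\Omega$ takes the value $\omega$ at $N^3\zeta$. Thus $\omega$ is computed from $Z_1$ by a network. From now on we work on the good event, until the end of Step 4.

\smallskip\noindent\underline{Step 3: A program.}
Starting from $x=Z$, we apply \emph{scalings} $x_i\leftarrow\mu x_i$ with $\mu>0$, and \emph{shears} $x_i\leftarrow x_i+f(x_j)$ with $i\ne j$. Each $f$ will be a network with Lipschitz constant $2^{O(b)}$. Set $B:=N^{d+6}$.

Suppose first that $T\ge1$. Consider an automaton with states $q=(\omega,k,a)$, where $0\le k\le T$ and $0\le a<2N^2$. We code a state as the integer $\omega+\Omega(k+2Na)<B$. On reading a word $a'$, the automaton moves to
\[
\delta(q,a')=\begin{cases}(\omega,k+1,a')&\text{if }k=I\bmod T,\\(\omega,k+1,a)&\text{otherwise.}\end{cases}
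\]
Let $i=\lfloor I/T\rfloor$. Starting from $q_0=(\omega,0,0)$, which has code $\omega$, and reading $a_{iT},\dots,a_{iT+T-1}$, the automaton passes through states $q_1,\dots,q_T$ with $q_T=(\omega,T,a_I)$. We store these words in the number
\[
w_i:=\sum_{k=0}^{T-1}a_{iT+k}B^{-k-1}\in[0,1].
\]
The linear interpolation of $i\mapsto w_i$ is a $1$-Lipschitz network with one hidden layer and size $O(N/T)$.

\emph{Loading.} Apply
\[
x_2\leftarrow B^{-T-1}x_2,\qquad x_2\leftarrow x_2+\omega+w_i,\qquad x_1\leftarrow x_1/B.
\]
The middle instruction is a shear, since $\omega$ and $i$ are computed from $x_1=Z_1$.

\emph{Reading.} We claim that before pass $k=0,\dots,T-1$ of the loop below,
\[
|x_1|\le\frac14,\qquad x_2=q_k+\frac{a_{iT+k}+\xi_k}{B},\qquad\text{where}\quad\xi_k:=\sum_{k<m<T}a_{iT+m}B^{k-m}+B^{k-T}Z_2.
\]
This holds for $k=0$. For all $k$ we have $|\xi_k|\le(4N^2+b)/B\le1/4$. Write $g=Bq_k+a_{iT+k}<B^2$. One pass consists of four instructions.
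\begin{enumerate}
\item[(i)] $x_2\leftarrow Bx_2$. Now $x_2=g+\xi_k$.
\item[(ii)] $x_1\leftarrow x_1+g$, where $g$ is read from $x_2$. Now $x_1$ is within $1/4$ of $g$.
\item[(iii)] $x_2\leftarrow x_2+\delta(\lfloor g/B\rfloor,\,g\bmod B)-g$, where $g$ is read from $x_1$. Now $x_2=q_{k+1}+\xi_k$.
\item[(iv)] $x_1\leftarrow x_1/(4B^2)$. Now $|x_1|\le1/4$.
\end{enumerate}
The shears (ii) and (iii) come from simple functions of $g$, which are the same in every pass. Since $\xi_k=(a_{iT+k+1}+\xi_{k+1})/B$ for $k<T-1$, the claim follows by induction. After the last pass, $|x_1|\le1/4$ and $|x_2-q_T|\le1/4$.

\emph{Output.} The integer $y$ is a simple function of $q_T$, so it can be read from $x_2$. Apply
\[
x_1\leftarrow x_1/B^2,\qquad x_1\leftarrow x_1-1+2y/J^d.
\]
Now $J^d(x_1+1)/2$ is within $1/4$ of $y$, so every $G_j$ can be read from $x_1$. For $j=2,\dots,d$ apply
\[
x_j\leftarrow x_j/B^2,\qquad x_j\leftarrow x_j-1+2G_j/J.
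\]
Because $|y/J^d-G_1/J|\le1/J$, the final point is within $O(1/N)$ of the point returned by the sampler of Step 1.

If $T=0$, we load with $w_i$ replaced by zero and omit the loop. Then $x_2$ is within $1/4$ of $\omega$. In the output stage we compute $y$ from $\omega$ by a circuit with $b^{O(1)}$ gates whose table contains all the words, and apply Lemma~\ref{lem:circuit} to this circuit.

\smallskip\noindent\underline{Step 4: The vector field.}
A scaling is the time-one map of the field $(\log\mu)x_ie_i$, where $e_i$ is the $i$-th unit vector. Consider a shear whose function $f$ is $\mu$-Lipschitz, with $1\le\mu\le2^{O(b)}$. It is the composition of the scaling of $x_i$ by $1/\mu$, the time-one map of the $1$-Lipschitz field $\mu^{-1}f(x_j)e_i$, and the scaling of $x_i$ by $\mu$. A shear therefore needs only fields with Lipschitz constant $O(b)$.

All intermediate points of the program lie in $[-B^3,B^3]^d$. Replace each field $u$ by $B^{-3}u(B^3\cdot)$. Scale all coordinates by $B^{-3}$ at the start and by $B^3$ at the end. This does not change the final point or the Lipschitz constants of the existing fields, and the trajectory now stays in $[-b,b]^d$.

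We have obtained $O(1)$ initial and final fields with Lipschitz constant $O((T+1)b)$. Between them, a block of $O(1)$ fields with Lipschitz constant $O(b)$ is repeated $T$ times. Partition $[0,1]$ into slots, one for each execution of a field. Give the initial and final fields slots of length of order one, and the repeated fields slots of a common length of order $1/T$. Divide each field by the length of its slot, and call the resulting $O(1)$ fields $u_m$. Switching between them gives a field $v^\infty$ that executes the program and has Lipschitz constant $O((T+1)b)$. Along our trajectory its speed is at most $\Gamma_1:=C(T+1)b^2$. Indeed, the scaling fields are linear, and each shear field has constant speed on its piece of the trajectory.

It remains to realize the switching. The slots of $u_m$ are equally spaced and of equal length. By folding, there is a network $g_m(t)$ of size $O(b)$ that vanishes outside these slots and, inside a slot, equals the distance to its boundary. For $\kappa>0$ set
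\[
v_t(x):=\sum_m\big[u_m(x)\big]_{\min\{\kappa g_m(t),\,\Gamma_1\}}.
\]
This is a network whose size does not depend on $\kappa$. At most one summand is nonzero at any time. Hence $v_t$ has Lipschitz constant $O((T+1)b)$, and $\|v\|_\infty\le\sqrt d\,\Gamma_1$. Along our trajectory, $v$ and $v^\infty$ agree outside a set of times of measure $O((T+1)\Gamma_1/\kappa)$. By Gr\"onwall's lemma we can fix $\kappa$ so large that the two endpoints differ by at most $1/N$, uniformly on the good event.

Off the good event we use $|\psi_1^v(Z)|\le|Z|+\sqrt d\,\Gamma_1$ and $\Gamma_1\lesssim N^2$. This event has probability $O(N^{-3})$, so it contributes $O(1/N)$ to the transport cost. Altogether $\W(\PP^v,\bar\PP)\lesssim1/N$.

\smallskip\noindent\underline{Step 5: The budgets.}
For $c$ and $N_0$ large, the Lipschitz constant and the supremum norm of $v$ are at most $\Gamma$. If $\Gamma\ge L$, the depth is $b^{O(1)}\le L$. The size is $b^{O(1)}+O(Nb^3/\Gamma)$, which is at most $S$ because $S\Gamma\gtrsim N\log^cN$. If $\Gamma<L$, then $SL\gtrsim N\log^cN$. The table has $O(Nb)$ bits, so Lemma~\ref{lem:circuit} applies with small constant fractions of $L$ and $S$. In both cases $v\in\NNb(L,S,\Gamma)$.
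\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:best}]
The lower bound follows from \eqref{eq:minimax} and Theorem~\ref{thm:lower}. The theorem is needed only for $S\le N_n$, in which case $\log S\le\log n$.

For the upper bound, take $\smin^{-d}=N_n$. From a fixed countable $\W$-dense subset of $\{\PP^v:v\in\NNb(L,S,\Gamma)\}$, choose the first element $\PP^{\hat v}$ that minimizes the distance to the KDE up to $1/n$. Then
\[
\W(\PP^*,\PP^{\hat v})\le2\W(\PP^*,\PP^{v^n})+\inf_{v\in\NNb(L,S,\Gamma)}\W(\PP^*,\PP^v)+\frac1n.
\]
Now apply \eqref{eq:kde}, and Theorem~\ref{thm:upper} with $N=\min\{N_n,\,S(L+\Gamma)/\log^cn\}$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:fm}}

Theorem~\ref{thm:fmupper} rests on an approximation lemma and a stability lemma. Both hold under the assumptions of the theorem, for every sample in $\mathcal X$.

\begin{lemma}\label{lem:approx}
There is $u\in\NNb(L,S,\Gamma)$ with $\mathcal E(u)\le\eta_n$.
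\end{lemma}

\begin{lemma}\label{lem:stab}
If $u\in\NN(L,S,\Gamma)$ and $\mathcal E(u)\le2\eta_n$, then $|\psi_1^u(Z)-\psi_1^n(Z)|\le1/n$ with probability at least $1-n^{-2A-3}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fmupper}]
By \eqref{eq:excess} and Lemma~\ref{lem:approx}, an $\eta_n$-minimizer over either class has $\mathcal E(\hat v)\le2\eta_n$. So Lemma~\ref{lem:stab} applies to it. If $\|\hat v\|_\infty\le n^A$, then $\psi_1^{\hat v}(Z)-\psi_1^n(Z)$ has $L^2$ norm at most $n^A+C$. The Cauchy--Schwarz inequality gives
\[
\W(\PP^{\hat v},\PP^{v^n})\le\frac1n+(n^A+C)\,n^{-A-3/2}\le\frac2n.
\]
For the full class, project both endpoints onto $\mathcal X$. The exceptional event then contributes at most $2\sqrt d\,n^{-2A-3}$. The projection is $1$-Lipschitz and leaves $\PP^*$ unchanged, so it does not increase the error of the KDE.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fmlower}]
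Let $u,v\in\NNb(L,S,\Gamma)$ and $R\ge2\Gamma$. The event $\{|Y|\le R,\ t\le1-1/R\}$ has probability $1-O(1/R)$. For such $t$ we have $p_t^n\le\sigma_t^{-d}\le R^d$. Therefore
\[
\big|\tilde\Psi(u)^{1/2}-\tilde\Psi(v)^{1/2}\big|^2\le\E|u_t(Y)-v_t(Y)|^2\le2\Gamma R^d\varrho_R(u,v)+C\Gamma^2/R.
\]
Also $\tilde\Psi^{1/2}\lesssim\Gamma$ on the class. Hence $\varrho_R(u,v)\le R^{-d-1}$ implies $|\tilde\Psi(u)-\tilde\Psi(v)|\lesssim\Gamma^2R^{-1/2}$, for every sample and every $\smin$. This is at most $\eta/2$ for $R=C'\Gamma^4/\eta^2$ with $C'$ large.

Let $\mathcal N_0$ be the $R^{-d-1}$-net from Lemma~\ref{lem:entropy}. A net point close to an $\eta/2$-minimizer is an $\eta$-minimizer. Moreover $\log|\mathcal N_0|\lesssim S(L\log S+\log(\Gamma/\eta))$. Apply Lemma~\ref{lem:packing} to $\{\PP^v:v\in\mathcal N_0\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fm}]
For the upper bound, use Theorem~\ref{thm:fmupper} and \eqref{eq:kde} with $\smin^{-d}=\min\{N_n,\,SL/\log^cn\}$. For the lower bound, use \eqref{eq:minimax} and, if $S\le N_n$, the estimator that minimizes $\tilde\Psi$ over the set $\mathcal N_0$ of Theorem~\ref{thm:fmlower}. Here $\log(\Gamma/\eta)\le A\log n+L$.
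\end{proof}

\subsection{Auxiliary results}\label{sec:aux}

We need two facts about real polynomials of degree at most $D$ in $P$ variables. Their common zero set has at most $(2D)^P$ connected components \citep{milnor}. Any $q\ge P$ of them take at most $(8eDq/P)^P$ sign vectors in $\{-,0,+\}^q$ \citep{warren,gj}.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
A \emph{test} is a triple $(\xi,j,y)$ consisting of an input, an output coordinate and a threshold. Its outcome for $v$ is $\mathbf 1\{v^j(\xi)>y\}$. We first show that, for any $m$ tests, the number of outcome vectors is at most
\begin{equation}\label{eq:growth}
m^{2S}S^{CSL}.
\end{equation}

Delete the hidden neurons without a nonzero outgoing weight. At most $S$ remain, so there are $S^{O(S)}$ choices for the layer sizes and the positions of the weights. Fix one choice. The weights and all shifts, padded with dummy variables, form a parameter $\theta\in\R^P$ with $P=2S$.

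The \emph{units} of a test are the hidden neurons at its input, together with a final unit whose pre-activation is $v^j(\xi)-y$. A unit is \emph{on} if its pre-activation is positive. A \emph{pattern} records, for some $\theta$, which units of which tests are on. It suffices to count patterns. Given the pattern in the earlier layers, the pre-activation of a unit is a polynomial in $\theta$ of degree at most $L+1$.

\smallskip\noindent\underline{The case of $P$ tests.}
Fix the pattern in the earlier layers. The next layer involves at most $P(S+1)$ polynomials of degree at most $S+1$. The pattern can therefore be extended in at most $(8e(S+1)^2)^P$ ways. Over all layers this gives $S^{O(SL)}$ patterns.

\smallskip\noindent\underline{The general case.}
For each pattern $\pi$, fix a parameter $\theta_\pi$ that realizes it. Consider the finite set of polynomials attached to some unit by some pattern. For each such polynomial $g$, choose $\delta_g>0$ so that $2\delta_g$ is smaller than all positive values $g(\theta_\pi)$. The image of a polynomial map $\R^P\to\R^{P+1}$ is a null set. We can therefore choose these numbers so that no $\theta$ satisfies $g(\theta)\in\{\delta_g,2\delta_g\}$ for more than $P$ different polynomials $g$.

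Using the polynomials attached by $\pi$, define the closed set
\[
C_\pi:=\{\theta:\ g(\theta)\ge2\delta_g\text{ for the units that are on},\quad g(\theta)\le\delta_g\text{ for the others}\}.
\]
It contains $\theta_\pi$. These sets are pairwise disjoint, because in the first layer where two patterns differ they impose incompatible conditions on the same polynomial.

Choose a point of $C_\pi$ at which the number of tight inequalities is maximal. Let $J_\pi$ be the corresponding set of at most $P$ equations, and let $V_\pi\subset\R^P$ be its solution set. By maximality, all other inequalities are strict at every point of $V_\pi\cap C_\pi$. Thus $V_\pi\cap C_\pi$ is nonempty, open and closed in $V_\pi$. It follows that $C_\pi$ contains a connected component of $V_\pi$. By disjointness and Milnor's bound, at most $(2L+2)^P$ patterns share the same $J_\pi$.

The set $J_\pi$ is determined by $P$ of the tests, the restriction of $\pi$ to these tests, and at most $P$ of their units. The restriction is itself a pattern. Hence there are at most $m^P\cdot S^{O(SL)}\cdot S^{O(S)}$ possibilities for $J_\pi$. This proves \eqref{eq:growth}.

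\smallskip\noindent\underline{From patterns to nets.}
We use the sampling argument of \citet{dudley}. Take $M\ge2$ networks whose pairwise $\varrho_R$ distances exceed $\varepsilon$. Draw a test uniformly from $([0,1]\times[-R,R]^d)\times\{1,\dots,d\}\times[-R,R]$. It separates a given pair with probability at least $\rho:=\varepsilon/(d(2R)^{d+1})$. With positive probability, $m=\lceil2\rho^{-1}\log M\rceil$ independent tests separate all pairs. By \eqref{eq:growth},
\[
\log M\le CS\big(L\log S+\log(R/\varepsilon)\big)+2S\log\log M.
\]
The last term is at most $\frac12\log M+2S\log(4S)$. This bounds $M$ as claimed, and a maximal separated subset is a net.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
We use the usual hypercube of densities, as in \citet{nwb}. Let $\chi\ne0$ be smooth, with integral zero and support in the interior of $\mathcal X$. Divide $\mathcal X$ into $K^d$ congruent cubes $Q$, where $K=\lceil(1+8\log M)^{1/d}\rceil$. Let $\chi_Q$ be the translated and dilated copy of $\chi$ on $Q$. For $s\in\{-1,1\}^{K^d}$ put
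\[
p_s=2^{-d}+c_0K^{-\alpha}\sum_Qs_Q\chi_Q.
\]
On $\mathcal X$ we have $|p_s(x+h)-p_s(x)|\lesssim c_0K^{-\alpha}\min\{1,K|h|\}\le c_0|h|^\alpha$. So $p_s$ defines an element of $\mathcal P$ for a small constant $c_0$.

The function $\sum_Q(s_Q-s'_Q)\chi_Q$ is $O(K)$-Lipschitz. Testing with it gives $\W(p_s,p_{s'})\gtrsim K^{-1-\alpha}$ whenever $s$ and $s'$ differ in at least $K^d/4$ places. By the Varshamov--Gilbert bound, there are at least $e^{K^d/8}>M$ sign vectors that differ pairwise in this way. Each of the $M$ measures is closer than half the separation to at most one of the corresponding densities. One density is therefore far from all of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
We first project the input onto $[0,2^b-1]^D$. On this cube we use a variant of the McShane extension,
\[
\tilde F(x):=\max_{j\in\mathcal G}c_j(x),\qquad c_j(x):=F(j)-5\mu\big(|x-j|_\infty-\tfrac12\big)_+.
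\]
This function satisfies (I). Let $j_0$ be a grid point nearest to $x$, so that $c_{j_0}(x)=F(j_0)$. If $\rho=|x-j|_\infty\ge3/4$, then
\[
c_j(x)\le F(j_0)+\mu\big(\rho+\tfrac12\big)-5\mu\big(\rho-\tfrac12\big)\le F(j_0).
\]
This gives (II), (III) and the claim about the range. It remains to realize $\tilde F$ by a network.

\smallskip\noindent\underline{Digits.}
Let $x$ be within $1/4$ of an integer in $\{0,\dots,2^{k+1}-1\}$. The leading digit of that integer is
\[
\beta=\min\big\{1,\big(2(x-2^k)+\tfrac32\big)_+\big\}.
\]
Continuing with $x-2^k\beta$ extracts all digits, with $O(1)$ layers and weights for each.

\smallskip\noindent\underline{The circuit.}
Let $l\le s$ be powers of two with $sl\ge M$. Arrange the table as an $s\times l$ matrix $(T_{ik})$. To read $T_{ik}$, map $i$ to $\sum_{k'}T_{ik'}2^{k'}$ by linear interpolation, which takes $O(s)$ weights. Then extract the digits $\beta_{k'}$ one at a time and add up $(\beta_{k'}-|k-k'|)_+$. A table gate thus has depth $O(l)$ and size $O(s)$. The other gates are $(\beta+\beta'-1)_+$ and $1-\beta$. We evaluate the gates in order and carry all $O(\tau)$ bits along. The resulting network has depth $O(\tau l)$ and size $O(\tau^2s)$.

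\smallskip\noindent\underline{The extension.}
As in \citet{yarotsky}, we pass to sparse subgrids. For $r\in\{0,\dots,7\}^D$, let $\rho_r(x)$ be the $|\cdot|_\infty$ distance from $x$ to $\mathcal G_r:=\mathcal G\cap(r+8\mathbb Z^D)$. By folding, $\rho_r$ is a network of size $O(b)$. Apply digit extraction to the coordinates of $(x-r)/8$, append the digits of $r$, and run the circuit. Truncate the result at $F_*:=\max|F|$ and call it $F_r(x)$. If $\rho_r(x)\le2$, then $F_r(x)=F(j)$ for the nearest $j\in\mathcal G_r$. We claim that
\[
\tilde F(x)=\max_r\Big\{F_r(x)-5\mu\big(\rho_r(x)-\tfrac12\big)_+-2F_*\big(\rho_r(x)-1\big)_+\Big\}.
\]
The $r$-th term equals $c_j(x)$ if $\rho_r(x)\le1$, and it is at most $c_j(x)$ if $\rho_r(x)\le2$. Otherwise it is at most $-F_*\le\tilde F(x)$. The claim follows because the maximum defining $\tilde F(x)$ is attained at distance less than $3/4$ from $x$.

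Finally, let $l$ and $s$ be the largest powers of two not exceeding $L/(C'\tau^2)$ and $S/(C'\tau^2)$, with $C'$ large. The assumptions give $1\le l\le s$ and $sl\ge M$.
\end{proof}

The last two proofs share some estimates. With $z_i=(x-tX_i^*)/\sigma_t$, define
\[
q(t,x)=\frac1n\sum_{i=1}^ne^{-|z_i|^2/2},\qquad w(t,x)=\frac1n\sum_{i=1}^n\big(X_i^*-(1-\smin)z_i\big)e^{-|z_i|^2/2}.
\]
Then $v^n=w/q$ and $p_t^n=(2\pi\sigma_t^2)^{-d/2}q$. For $\lambda\ge1$ and $0\le k\le3$,
\[
(1+|z|)^ke^{-|z|^2/2}\lesssim\lambda^{k/2}\big(e^{-|z|^2/2}+e^{-\lambda}\big),
\]
as one sees by distinguishing whether $|z|^2\le4\lambda$. Also $D_xz_i=I_d/\sigma_t$ and $|\partial_tz_i|\lesssim(1+|z_i|)/\sigma_t$. With $\bar q:=q+e^{-\lambda}$ we obtain
\begin{equation}\label{eq:derivs}
|w|+\sigma_t|\nabla_xq|\lesssim\lambda^{1/2}\bar q,\qquad
\sigma_t\|D_xw\|+\sigma_t|\partial_tq|\lesssim\lambda\bar q,\qquad
\sigma_t|\partial_tw|\lesssim\lambda^{3/2}\bar q.
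\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Take $\lambda=3\log^3n$ and $f:=w/\bar q$. By \eqref{eq:derivs}, $|f|\lesssim\lambda^{1/2}$ and $f$ is $O(\lambda^{3/2}/\smin)$-Lipschitz in $(t,x)$. We have $v^n-f=v^ne^{-\lambda}/\bar q$. At $x=Y$, the summand of $q$ that belongs to $X$ gives $q\ge n^{-1}e^{-|Z|^2/2}$. Hence
\[
(e^{-\lambda}/\bar q)^2\le(e^{-\lambda}/\bar q)^{1/2}\le\sqrt n\,e^{-\lambda/2}e^{|Z|^2/4}.
\]
Jensen's inequality for $v^n_t(Y)=\E[V\mid t,Y]$ now yields
\begin{equation}\label{eq:ferror}
\mathcal E(f)\le\E\big[|V|^2(e^{-\lambda}/\bar q(t,Y))^2\big]\lesssim\sqrt n\,e^{-\lambda/2}=\sqrt n\,\eta_n^{3/2}.
\end{equation}

\smallskip\noindent\underline{Evaluation from a table.}
We use the expansion behind the fast Gauss transform \citep{gs}. For each power of two $h\in[\smin/4,1]$, consider the half-open dyadic cubes $Q=y_Q+h[0,1)^d$ that meet $\mathcal X$. Store the moments
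\[
m_{Q,\beta}=\frac1n\sum_{i:\,X_i^*\in Q}\Big(\frac{X_i^*-y_Q}{h}\Big)^\beta\in[0,1],\qquad\beta\in\mathbb N_0^d,\quad|\beta|\le C\lambda,
\]
with $C\lambda$ binary digits each, where $|\beta|=\sum_j\beta_j$. The table has $O(\smin^{-d}\lambda^{d+1})$ bits.

Given $(t,x)$, choose such an $h$ in $[\sigma_t/4,\sigma_t]$. Each coordinate of $(q,w)$ has the form $\frac1n\sum_ig(X_i^*)$. Here $g(y)$ is $e^{-|z|^2/2}$ or $(y_j-(1-\smin)z_j)e^{-|z|^2/2}$, with $z=(x-ty)/\sigma_t$. The cubes with $|x-ty_Q|\ge C\sqrt\lambda\,\sigma_t$ contribute at most $e^{-4\lambda}$ in total. For $t\ge1/2$, the remaining cubes lie in a box of $O(\lambda^{d/2})$ cubes around $x/t$. For $t<1/2$ we have $h\ge1/8$, so there are only $O(1)$ cubes altogether.

The function $\xi\mapsto g(y_Q+h\xi)$ extends to an entire function on $\mathbb C^d$. On the polydisc of radius two it is bounded by a constant, because there
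\[
|\operatorname{Im}z|\le2\sqrt d\qquad\text{and}\qquad\big|e^{-\sum_jz_j^2/2}\big|=e^{-|\operatorname{Re}z|^2/2+|\operatorname{Im}z|^2/2}.
\]
By Cauchy's estimate, its Taylor coefficients satisfy $|g_{Q,\beta}|\lesssim2^{-|\beta|}$. Consequently the sum of $g_{Q,\beta}m_{Q,\beta}$ over the remaining cubes and $|\beta|\le C\lambda$ approximates $\frac1n\sum_ig(X_i^*)$ within $O(e^{-4\lambda})$.

This sum has $\lambda^{O(1)}$ terms. Each coefficient is a Gaussian factor times an explicit polynomial of degree $O(\lambda)$, given by the Hermite recursion. It can be computed to $O(\lambda)$ digits in $\lambda^{O(1)}$ steps, with $\lambda^{O(1)}$ digits of $\smin$ hard-wired. We can therefore evaluate $q$ and $w$ within $e^{-3\lambda}$, and hence $f$ within $O(\lambda^{1/2}e^{-2\lambda})$, in $\lambda^{O(1)}$ steps.

\smallskip\noindent\underline{The network.}
Extend $f$ to $t\in\R$ by projecting $t$ onto $[0,1]$. Let $\Delta=2^{-\lceil2\lambda\rceil}$, and let $R\in[\lambda,2\lambda]$ be a power of two. On the grid of mesh $\Delta$ in $[-R,R)^{1+d}$, the algorithm computes an integer within distance one of each coordinate of $f/\Delta$. As functions of the grid index, these integers are $O(\lambda^{3/2}/\smin)$-Lipschitz.

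Apply Lemma~\ref{lem:circuit} to each coordinate, with $\tau=\lambda^{O(1)}$, and undo the scaling. For $c$ large, the resulting network $u$ has depth at most $L$ and size at most $S$. It is bounded by $O(\lambda^{1/2})$ and has Lipschitz constant $O(\lambda^{3/2}/\smin)$. For $n$ large both are at most $\smin^{-1}\log^5n$, so $u\in\NNb(L,S,\Gamma)$.

By property (II), $|u-f|\lesssim\Delta\lambda^{3/2}n$ on $[0,1]\times[1-R,R-1]^d$. The complement of this cube has probability at most $2de^{-(R-2)^2/2}$ under every $p_t^n$, and there $|u-f|\lesssim\lambda^{1/2}$. Together with \eqref{eq:ferror}, this gives $\mathcal E(u)\le\eta_n$ for $n$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
In this proof constants may depend on $A$. Take $\lambda=(4A+8)\log n$ and write $x_t=\psi_t^n(Z)$.

We have $v^n_t(x)=(\E[X\mid t,Y=x]-(1-\smin)x)/\sigma_t$. The Jacobian of the conditional mean is $t\sigma_t^{-2}$ times the conditional covariance of $X$, so its trace is nonnegative. Thus
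\[
\operatorname{div}v_t^n\ge-\frac{d(1-\smin)}{\sigma_t}=\frac d{dt}\log\sigma_t^d.
\]
The continuity equation gives $\frac d{dt}\log p_t^n(x_t)=-\operatorname{div}v_t^n(x_t)$. It follows that $t\mapsto q(t,x_t)$ is nonincreasing. Since $x_1$ has the law of $X+\smin Z$, Markov's inequality gives
\[
\PP\big(q(1,x_1)<2e^{-\lambda}\big)\le\PP\big(e^{-|Z|^2/2}<2ne^{-\lambda}\big)\le(2ne^{-\lambda})^{1/2}\,\E e^{|Z|^2/4}\le n^{-2A-3}.
\]
We work on the complementary event, where $q(t,x_t)\ge2e^{-\lambda}$ for all $t$.

Let $\rho=e^{-\lambda}/n$. Since $|\nabla_xq|\le1/\sigma_t\le n$, we have $q\ge e^{-\lambda}$ on the ball of radius $\rho$ around $x_t$. On this ball $p_t^n\gtrsim e^{-\lambda}$, and by \eqref{eq:derivs} the field $v_t^n$ is $O(\lambda/\sigma_t)$-Lipschitz.

Put $\epsilon_t=\|u_t-v_t^n\|_{L^2(p_t^n)}$ and $r=\eta_n^{1/(d+2)}$. For $n$ large we have $r\le\rho/2$. If $|x-x_t|\le\rho/2$, averaging over the ball of radius $r$ around $x$ gives
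\[
|u_t(x)-v_t^n(x)|\le r(\Gamma+C\lambda n)+Ce^{\lambda/2}r^{-d/2}\epsilon_t=:h_t.
\]
Because $\int_0^1\epsilon_t\,\mathrm dt\le\sqrt{2\eta_n}=\sqrt2\,r^{1+d/2}$, we get $\int_0^1h_t\,\mathrm dt\le n^Cr$. Moreover $\int_0^1\sigma_t^{-1}\,\mathrm dt\le2\log n$.

We apply Gr\"onwall's lemma with the local Lipschitz constant of $v^n$. Up to the first time at which $|\psi_t^u(Z)-x_t|$ reaches $\rho/2$,
\[
|\psi_t^u(Z)-x_t|\le n^Cr\,e^{C\lambda\log n}\le\exp\Big(C'\log^2n-\frac{\log^3n}{d+2}\Big).
\]
For $n$ large this is less than $\rho/2$. The distance therefore never reaches $\rho/2$, and at time one it is at most $1/n$.
\end{proof}

\end{document}
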